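# Feasible Covariances of Posterior Beliefs Are Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of covariance matrices of the posterior beliefs of $n$ agents who share the prior $1/2$ on a binary state. For every $d$ there is an $n$ such that every compact convex subset of $\mathbb R^d$ is an affine section of this set. The sections defined over the rationals are exactly the effectively closed compact convex sets. Consequently, for a fixed but large number of agents, no algorithm decides whether a rational matrix is exactly feasible, even if the matrix is known to lie on one fixed line. We also give a covariance matrix for 17 agents, and a quadratic persuasion problem with 18 receivers, that require uncountably many signals.

## 1 Introduction

Forecasts that different people make about one event are commonly summarized by their variances and covariances. Which of these summaries can come from Bayesian agents with a common prior?

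Let the event have prior probability $1/2$. For a single agent the answer is immediate: her posterior can have any variance between $0$ and $1/4$. For several agents, Arieli, Babichenko, Sandomirskiy and Tamuz (2021), henceforth ABST, answered the corresponding question about the entire joint distribution of posteriors. A distribution is feasible if and only if it passes a no-trade test, which is a linear program when the support is finite.

ABST also studied second moments, using the fact that posteriors are orthogonal projections of the state. This imposes a semidefinite constraint on the covariance matrix, and the constraint yields sharp bounds. For instance, the least possible covariance of two posteriors is $-1/32$. The constraint is not sufficient for feasibility (Kravchenko, 2024), but one may hope to complete it to an exact test.

We show that no such test exists, and determine how complicated the set of feasible covariance matrices can be. Our first result is that this set is universal. For every $d$ there is a number of agents for which *every* compact convex subset of $\mathbb R^d$ is, up to an affine change of coordinates, its intersection with an affine subspace. Thus a single finite-dimensional set contains all polygons, and all other planar convex bodies, among its sections.

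Our second result identifies the sections by rational subspaces. Feasibility can be approximated by linear programs, so the strict rational inequalities valid on such a section can be listed by an algorithm. We show that this is the only restriction. For example, move along a segment with rational endpoints, starting from a feasible matrix. The point at which feasibility ends can be any number in $[0,1]$ that is computably approximable from above. It need not be computable, and so feasibility is undecidable for a fixed number of agents.

The proof has two steps. First, by adding agents, we make the covariance matrix force given pairs of random variables to have the same distribution. Finitely many moments then impose infinitely many equations. Second, we use these equations to force the probabilities of an infinite array of beliefs to be discounted values of a polynomial at the integer points. Probabilities are non-negative, and the solution of Hilbert's tenth problem turns this requirement into an arbitrary enumerable list of linear inequalities.

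The first step also has a consequence for first-order Bayesian persuasion. We construct a quadratic objective for 18 receivers under which every optimal policy uses uncountably many signals.

All of our results concern the prior $1/2$ and exact feasibility. For a fixed number of agents, approximate feasibility is tractable. The number of agents in our universality theorems is very large, and we have not tried to reduce it. We do not know whether feasibility is decidable for two or three agents.

### Related literature

**Coherent opinions and quadratic bounds.** Dawid, DeGroot and Mortera (1995) characterized the feasible distributions for two agents. The Hilbert space method is due to ABST and to Cichomski (2020). The work closest to ours is that of Kravchenko (2024). For symmetric quadratic objectives of two agents, he determined when the Hilbert space bound is attained, and found optimal distributions with arbitrarily large finite support. Arieli and Babichenko (2022) maximized the variance of beliefs in a population of even size. Arieli, Babichenko and Sandomirskiy (2023) developed a general duality. Their observation that, conditional on the state, feasibility restricts only the marginals underlies our Lemma 1.

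**Extreme points.** ABST adapted the e-mail game of Rubinstein (1989) to construct an extreme feasible distribution with infinite support. In their example Bayes' rule determines the probabilities along a chain of beliefs. Our array is a multidimensional version of this chain. Cichomski and Osękowski (2023) constructed non-atomic extreme points, and Kravchenko (2024) asked whether such points can be exposed. Theorem 3 shows that uncountable support can be necessary for optimality with many receivers. It does not settle his question, which concerns two.

**Universality and undecidability.** Hardness results for persuasion, such as those of Dughmi and Xu (2016, 2017), concern the running time needed for finite problems. Our results are closer to the universality of three-way transportation polytopes (De Loera and Onn, 2006) and to the undecidability of membership in sets of quantum correlations (Fu, Miller and Slofstra, 2021). Corollary 1 parallels the description of entropies of multidimensional shifts by Hochman and Meyerovitch (2010).

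We borrow two devices. Hilbert's tenth problem is a classical source of undecidable questions about coefficients of rational series (Salomaa and Soittola, 1978), and Hatami and Norin (2011) applied it to inequalities between graph densities. Grząślewicz (1981) constructed a compact convex set in $\mathbb R^{d+2}$ that has all $d$-dimensional ones among its sections. We use an effective version of such a set.

The paper proceeds as follows. The model is in §2 and the main results are in §3. We derive consequences for testing feasibility in §4, and for persuasion in §5. The longer proofs are in the Appendix.

## 2 Model

**Information structures and posterior beliefs.** The state $\omega\in\{0,1\}$ takes each value with probability $1/2$. An information structure for $n$ agents is a joint distribution of $\omega$ and signals $s_1,\dots,s_n$, which take values in arbitrary measurable spaces. Agent $i$ has the posterior $x_i=\mathbb P(\omega=1\mid s_i)$.

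**Feasible covariances.** Every posterior has mean $1/2$. Our subject is the second moments.

**Definition 1.** A symmetric $n\times n$ matrix $\Sigma$ is *feasible* if some information structure has $\operatorname{Cov}(x_i,x_j)=\Sigma_{ij}$ for all $i,j$. We denote the set of feasible matrices by $\mathcal C_n$.

The feasible distributions form a convex, weak* compact set (Dubins and Pitman, 1980; ABST), so $\mathcal C_n$ is convex and compact.

**Benchmarks.** For one agent, $\mathcal C_1=[0,1/4]$. In general $\operatorname{Cov}(\omega,x_i)=\Sigma_{ii}$, so $\Sigma$ determines the covariance matrix of $(\omega,x_1,\dots,x_n)$. The Hilbert space constraint of ABST says that this larger matrix is positive semidefinite.

One can also ask whether this larger matrix is the covariance matrix of some random vector in $\{0,1\}\times[0,1]^n$ with all means equal to $1/2$. By Carathéodory's theorem $O(n^2)$ atoms suffice, and so this question is decidable by Tarski's theorem. The phenomena below are therefore due to the requirement that each $x_i$ be a conditional probability.

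## 3 Feasible covariances

**Sections.** A set $K\subset\mathbb R^d$ is a *section* of $\mathcal C_n$ if there is an injective affine map $z\mapsto\Sigma(z)$ from $\mathbb R^d$ to the symmetric matrices such that
$$\Sigma(z)\in\mathcal C_n\iff z\in K.$$
It is a *rational section* if the map can be chosen with rational coefficients. Adding uninformed agents shows that both properties persist as $n$ increases.

Every section is compact and convex. Our first result is the converse.

**Theorem 1.** *For every $d$ there is an $n$ such that every compact convex subset of $\mathbb R^d$ is a section of $\mathcal C_n$.*

An *integer affine function* is a map $\alpha(z)=\alpha_0+\sum_{i=1}^d\alpha_iz_i$ with integer coefficients.

**Definition 2.** A compact convex set $K\subset\mathbb R^d$ is *effectively closed* if some algorithm lists exactly the integer affine functions that are strictly positive on $K$.

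**Theorem 2.** *For every $d$ there is an $n$ such that a compact convex subset of $\mathbb R^d$ is a rational section of $\mathcal C_n$ if and only if it is effectively closed. The "only if" direction holds for every $n$.*

Both theorems are proved in Appendix B. In the rest of this section we develop the ingredients.

**Errors.** It is convenient to replace each belief by its *error* $e_i=|\omega-x_i|$. Call a function $g$ on $[0,1]$ *antisymmetric* if $g(1-t)=-g(t)$. A random vector $e\in[0,1]^n$ is *balanced* if
$$\mathbb E[e_i\,g(e_i)]=0\quad\text{for every $i$ and every bounded measurable antisymmetric }g. \tag{1}$$
Taking $g(t)=1-2t$ gives
$$\mathbb E[h(e_i)]=0,\qquad\text{where } h(t)=t-2t^2. \tag{2}$$
Thus the second moments of a balanced vector determine its first moments. Define a rational affine bijection of the symmetric matrices by
$$G(\Sigma)_{ij}=\tfrac14+\Sigma_{ij}-\Sigma_{ii}-\Sigma_{jj}.$$

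**Lemma 1.** *The errors in an information structure with covariance matrix $\Sigma$ are balanced and satisfy $\mathbb E[e_ie_j]=G(\Sigma)_{ij}$. Conversely, every balanced vector is the error vector of some information structure.*

*Proof.* If $g$ is antisymmetric then $e_ig(e_i)=(x_i-\omega)g(x_i)$ in both states, and this has mean zero. The formula for second moments follows from $e_ie_j=(\omega-x_i)(\omega-x_j)$ and $\operatorname{Cov}(\omega,x_i)=\Sigma_{ii}$.

Conversely, given a balanced $e$, draw $\omega$ independently of it and send the signals $s_i=|\omega-e_i|$. For every bounded measurable $f$,
$$\mathbb E[(s_i-\omega)f(s_i)]=\tfrac12\,\mathbb E\big[e_i\big(f(e_i)-f(1-e_i)\big)\big]=0.$$
Hence $x_i=s_i$, and the error of agent $i$ is $e_i$. ∎

**Forcing identical distributions.** Consider variables $\xi_1,\dots,\xi_N$ partitioned into $J$ classes, and let $c(j)$ be the class of $j$. A *specification* is a linear functional $m$ on the polynomials in $\xi$ of degree at most two, such that $m(1)=1$ and such that $m(\xi_j)$ and $m(\xi_j^2)$ depend only on $c(j)$.

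A *realization* of $m$ is a random vector $\xi$ that satisfies $\mathbb E f(\xi)=m(f)$ for all these polynomials, and in which variables of the same class are identically distributed. The last requirement involves all moments. Nevertheless, it can be expressed by covariances of beliefs.

**Proposition 1.** *Fix $N$ and the partition, and let $n=3N+J+3$. There is an injective rational affine map $m\mapsto\Sigma_m$ from specifications to symmetric $n\times n$ matrices with the following properties.*

1. *If $m$ has a realization in $[0,1/4]^N$, then $\Sigma_m$ is feasible.*
2. *In every information structure with covariance matrix $\Sigma_m$ there is an event of probability $1/(N+J+1)$, conditional on which the errors of $N$ designated agents are a realization of $m$.*

We describe the construction here and complete the proof in Appendix A. Name the $n$ errors $\varphi_0,\varphi_1,\varphi_2$, then $u_j,\bar u_j,v_j$ for each variable $j$, and $\bar v_c$ for each class $c$. The designated errors are the $u_j$. The error vector will lie in one of three *regimes*, with parameters $\xi\in\mathbb R^N$, $y\in\mathbb R^N$ and $w\in\mathbb R^J$:

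| regime | $\varphi_0$ | $\varphi_1$ | $\varphi_2$ | $u_j$ | $\bar u_j$ | $v_j$ | $\bar v_c$ |
|---|---|---|---|---|---|---|---|
| $E_0(\xi)$ | $\frac12$ | $0$ | $0$ | $\xi_j$ | $0$ | $\xi_j/4$ | $0$ |
| $E_1(y)$ | $0$ | $\frac12$ | $0$ | $\frac12+y_j$ | $\frac12-y_j$ | $0$ | $0$ |
| $E_2(w)$ | $0$ | $0$ | $\frac12$ | $0$ | $0$ | $\frac12+w_{c(j)}$ | $\frac12-w_c$ |

Regime 0 carries the realization. Regime 1 balances each $u_j$ separately. Regime 2 balances the $v_j$, but must treat all members of a class alike.

Let $O_r(e)$ be the sum of the coordinates marked $0$ in the row of regime $r$, and put
$$\Phi(e)=\Big(\varphi_0+\varphi_1+\varphi_2-\tfrac12\Big)^2+\sum_{r=0}^2\varphi_rO_r(e)+\sum_{j=1}^N\Big(u_j+\bar u_j-2\varphi_1-4\big(v_j+\bar v_{c(j)}-2\varphi_2\big)\Big)^2 .$$
This quadratic polynomial is non-negative on $[0,1]^n$ and vanishes identically on the three regimes.

**Lemma 2.** *Let $e$ be balanced, with $\mathbb E\,\Phi(e)=0$. Then $e$ almost surely lies in one of the three regimes. If regime 0 has positive probability, then conditional on it the $u_j$ of each class are identically distributed.*

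*Proof.* Every term of $\Phi$ vanishes almost surely. By the first term some $\varphi_r$ is positive. Then $O_r(e)=0$, and so $\varphi_r=1/2$. The last sum gives $u_j=4v_j$ if $r=0$, gives $u_j+\bar u_j=1$ if $r=1$, and gives $v_j+\bar v_{c(j)}=1$ if $r=2$. These are the three regimes.

Suppose that $c(j)=c(j')$. Outside regime 0 we have $v_j=v_{j'}$, so (1) implies
$$\mathbb E[v_jg(v_j)\mid\text{regime }0]=\mathbb E[v_{j'}g(v_{j'})\mid\text{regime }0].$$
In regime 0 both errors lie in $[0,1/4]$, and every bounded measurable function on this interval has an antisymmetric extension. So the two conditional distributions agree on $(0,1/4]$, and hence also at $0$. Finally, $u_j=4v_j$ in this regime. ∎

**From identical distributions to convex sets.** Let $\mathbb N=\{0,1,2,\dots\}$. We use the following theorem.

**Theorem A** (Davis, Putnam and Robinson, 1961; Matiyasevich, 1970). *If a set $W\subset\mathbb N^r$ can be listed by an algorithm, then there are an integer $r'$ and a polynomial $D$ with integer coefficients such that $b\in W$ if and only if $D(b,b')=0$ for some $b'\in\mathbb N^{r'}$.*

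Let $\pi_1,\pi_2,\dots$ be the primes. To each $a\in\mathbb N^k$ associate the point $\beta_a=\frac14\prod_j\pi_j^{-a_j}$. These points are distinct. Let $T_j$ be the operator on finite signed measures on $(0,1]$ that pushes a measure forward under $t\mapsto t/\pi_j$. Its norm in total variation is at most one, so
$$A=\prod_{j=1}^k(2-T_j)^\Delta$$
is invertible for all positive integers $k$ and $\Delta$.

**Lemma 3.** *For every $d$ there are $k$ and $\Delta$ with the following property. For every effectively closed convex $K\subset[0,1]^d$ there is an injective affine family $(\mu_z)_{z\in\mathbb R^d}$ of finite signed measures on $(0,1/4]$ such that $\mu_z\ge0$ if and only if $z\in K$, and*
$$A\mu_z=\sum_{s\in\{0,\dots,\Delta-1\}^k}\gamma_s(z)\,\delta_{\beta_s}, \tag{3}$$
*where the $\gamma_s$ are affine functions with rational coefficients.*

*Proof.* Write the coefficients of an integer affine function as $\alpha=a^+-a^-$, with $a^\pm\in\mathbb N^{d+1}$. The set of triples $(P,a^+,a^-)$ such that algorithm number $P$ lists $a^+-a^-$ can itself be listed. Apply Theorem A to this set, and substitute for $P$ an algorithm that witnesses Definition 2 for $K$.

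We obtain an integer polynomial $D(a)$ in $a=(a^+,a^-,b')\in\mathbb N^k$ such that $\alpha>0$ on $K$ if and only if $D(a)=0$ for some $b'$. The number $k$ depends only on $d$, and the degree of $D$ is bounded in terms of $d$. Define
$$F_z(a)=\alpha(z)+\Big(\sum_{i=0}^d\alpha_i^2\Big)D(a)^2,$$
and choose $\Delta$, depending only on $d$, larger than the degree of $F_z$ in $a$.

We claim that $F_z\ge0$ on $\mathbb N^k$ if and only if $z\in K$. Let $z\in K$. If $D(a)=0$ then $F_z(a)=\alpha(z)>0$. Otherwise $D(a)^2\ge1$, and $F_z(a)\ge0$ because $|\alpha(z)|\le\sum_i|\alpha_i|\le\sum_i\alpha_i^2$. If $z\notin K$, some integer affine function is positive on $K$ and negative at $z$. Then $F_z$ is negative at a corresponding zero of $D$.

Now put
$$\mu_z=\sum_{a\in\mathbb N^k}2^{-(a_1+\dots+a_k)}F_z(a)\,\delta_{\beta_a}.$$
This is a finite signed measure, and by the claim it is non-negative exactly when $z\in K$. It is affine in $z$. It determines $F_z$, and hence $z$.

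Extend $F_z$ by zero outside $\mathbb N^k$. Applying $2-T_j$ to $\mu_z$ replaces $F_z$ by twice its backward difference in coordinate $j$. The $\Delta$-th difference vanishes wherever $a_j\ge\Delta$. The operators commute and the other ones do not change $a_j$, so $A\mu_z$ is supported on the points in (3). Its coefficients are finite rational combinations of values of $F_z$. ∎

Once its negative terms are moved across, (3) becomes an equality between two distributions. This gives the remaining ingredient, which is proved in Appendix B.

**Proposition 2.** *For every $d$ there are an $N$ and a partition with the following property. For every effectively closed convex $K\subset[0,1]^d$ there is an injective rational affine family of specifications $(m_z)_{z\in\mathbb R^d}$ such that $m_z$ has a realization in $[0,1/4]^N$ if $z\in K$, and has no realization in $[0,1]^N$ if $z\notin K$.*

## 4 Applications

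**Sharp thresholds.** ABST ask how far beliefs can be anti-correlated, and obtain explicit rational answers. More generally, one can start at a feasible matrix and ask how far it can be moved in a given direction. Call $\tau\in\mathbb R$ *upper semicomputable* if some algorithm lists the rationals greater than $\tau$.

**Corollary 1.** *There is an $n$ such that the following are equivalent for $\tau\in[0,1]$.*

1. *There are rational symmetric $n\times n$ matrices $\Sigma_0,\Sigma_1$ such that, for $t\in[0,1]$, the matrix $(1-t)\Sigma_0+t\Sigma_1$ is feasible if and only if $t\le\tau$.*
2. *$\tau$ is upper semicomputable.*

*Proof.* Take $n$ from Theorem 2 with $d=1$. An affine function is positive on $[0,\tau]$ if and only if it is positive at $0$ and at some rational greater than $\tau$. So if $\tau$ is upper semicomputable then $[0,\tau]$ is effectively closed, and hence is a rational section.

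For the converse we may assume $\tau<1$, so that $\Sigma_0\ne\Sigma_1$. The line through these matrices cuts out an effectively closed interval with right endpoint $\tau$. A rational $q$ exceeds $\tau$ exactly when $t\mapsto q-t$ is positive on this interval. ∎

**Testing feasibility.** The threshold can encode the halting problem.

**Corollary 2.** *There are an $n$ and rational $n\times n$ matrices $\Sigma_0,\Sigma_1$ such that no algorithm decides, given a rational $t\in[0,1]$, whether $(1-t)\Sigma_0+t\Sigma_1$ is feasible.*

*Proof.* Let $H\subset\{1,2,\dots\}$ be the halting set. The number $\tau=1-\sum_{j\in H}4^{-j}$ is upper semicomputable, so Corollary 1 applies to it. A feasibility test would compute $\tau$ to any accuracy by bisection, and would thereby decide $H$. ∎

Thus every algorithmically checkable necessary condition, including the Hilbert space constraint, accepts an infeasible rational matrix on this one segment.

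**Approximate feasibility.** Exactness is essential in Corollary 2. Let $\mathcal C_n^{q}$ be the set of covariance matrices of information structures in which all beliefs lie on the grid $\{0,1/q,\dots,1\}$.

**Lemma 4.** *The set $\mathcal C_n^{q}$ is a rational polytope that can be computed from $n$ and $q$. Every matrix in $\mathcal C_n$ is within $2/q$, in each entry, of a matrix in $\mathcal C_n^q$.*

*Proof.* The conditions $\mathbb P(\omega=1)=1/2$ and $\mathbb E[(\omega-t)\mathbf 1_{x_i=t}]=0$, for all agents $i$ and grid points $t$, are linear in the joint distribution of $(\omega,x)$. Any solution is an information structure with signals $s_i=x_i$. Its covariances $\mathbb E[x_ix_j]-1/4$ are affine in this distribution, which proves the first claim.

Given any information structure, use the splitting lemma (Aumann and Maschler, 1995) to give each agent an extra signal that moves her belief to one of the two adjacent grid points. Each belief changes by at most $1/q$, and each product of two beliefs by at most $2/q$. ∎

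For fixed $n$, feasibility up to an error $\varepsilon$ is therefore a linear program of size polynomial in $1/\varepsilon$.

## 5 First-order Bayesian persuasion and the number of signals

In a first-order persuasion problem, as defined by ABST, a sender chooses an information structure to maximize the expectation of an indirect utility $V(x_1,\dots,x_n)$. If $V$ is quadratic then only the covariance matrix matters. Since $\mathcal C_n$ is finite-dimensional, one might expect finitely many signals to suffice. In fact even countably many do not.

Say that an information structure is *discrete* if every posterior is concentrated on a countable set. Every structure with countable signal sets is discrete.

**Theorem 3.**

1. *There is a feasible rational $17\times17$ matrix that is not the covariance matrix of any discrete information structure.*
2. *There is a quadratic polynomial $V$ in $18$ beliefs, with rational coefficients, for which no optimal information structure is discrete.*

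The proof, in Appendix C, applies Proposition 1 to the self-similarity of the uniform distribution. It does not use Theorem A. Together with Lemma 4, it shows that the covariance matrices attainable with finitely many signals form a dense subset of $\mathcal C_{17}$ that is not closed.

## References

Arieli, I. and Y. Babichenko (2022). A population's feasible posterior beliefs. arXiv:2202.01846.

Arieli, I., Y. Babichenko and F. Sandomirskiy (2023). Feasible conditional belief distributions. arXiv:2307.07672.

Arieli, I., Y. Babichenko, F. Sandomirskiy and O. Tamuz (2021). Feasible joint posterior beliefs. *Journal of Political Economy* 129. arXiv:2002.11362.

Aumann, R. and M. Maschler (1995). *Repeated Games with Incomplete Information*. MIT Press.

Cichomski, S. (2020). Maximal spread of coherent distributions: a geometric and combinatorial perspective. arXiv preprint.

Cichomski, S. and A. Osękowski (2023). On the existence of extreme coherent distributions with no atoms. arXiv preprint.

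Davis, M., H. Putnam and J. Robinson (1961). The decision problem for exponential Diophantine equations. *Annals of Mathematics* 74.

Dawid, A. P., M. DeGroot and J. Mortera (1995). Coherent combination of experts' opinions. *Test* 4.

De Loera, J. and S. Onn (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization* 17.

Dubins, L. and J. Pitman (1980). A maximal inequality for skew fields. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 52.

Dughmi, S. and H. Xu (2016). Algorithmic Bayesian persuasion. *STOC*.

Dughmi, S. and H. Xu (2017). Algorithmic persuasion with no externalities. *EC*.

Fu, H., C. Miller and W. Slofstra (2021). The membership problem for constant-sized quantum correlations is undecidable. arXiv preprint.

Grząślewicz, R. (1981). A universal convex set in Euclidean space. *Colloquium Mathematicum* 45.

Hatami, H. and S. Norin (2011). Undecidability of linear inequalities in graph homomorphism densities. *Journal of the AMS* 24.

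Hochman, M. and T. Meyerovitch (2010). A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics* 171.

Kravchenko, E. (2024). Coherent distributions: Hilbert space approach and duality. arXiv:2405.04375.

Matiyasevich, Yu. (1970). Enumerable sets are Diophantine. *Doklady Akademii Nauk SSSR* 191.

Rubinstein, A. (1989). The electronic mail game. *American Economic Review* 79.

Salomaa, A. and M. Soittola (1978). *Automata-Theoretic Aspects of Formal Power Series*. Springer.

## Appendix A. Proof of Proposition 1

All polynomials in this appendix have degree at most two. Let $M=N+J+1$.

**The matrix.** Given a specification $m$, define a linear functional $m_1$ on polynomials in $y$ by
$$m_1(1)=N,\qquad m_1(y_j)=\tfrac12m\big(h(\xi_j)\big),\qquad m_1(y_j^2)=\tfrac14m\big(h(\xi_j)\big),$$
and $m_1(y_jy_{j'})=0$ for $j\ne j'$. Likewise define $m_2$ on polynomials in $w$ by
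$$m_2(1)=J,\qquad m_2(w_{c(j)})=\tfrac12m\big(h(\xi_j/4)\big),\qquad m_2(w_{c(j)}^2)=\tfrac14m\big(h(\xi_j/4)\big),$$
and $m_2(w_cw_{c'})=0$ for $c\ne c'$. These values do not depend on the member $j$ chosen from a class. For a polynomial $f$ in the errors, put
$$L(f)=\frac{m(f\circ E_0)+m_1(f\circ E_1)+m_2(f\circ E_2)}{M}.$$
Define $\Sigma_m$ by $G(\Sigma_m)_{ii'}=L(e_ie_{i'})$. This is a rational affine function of $m$.

Clearly $L(1)=1$ and $L(\Phi)=0$. Since $h(\frac12\pm y)=\mp y-2y^2$, we have
$$m_1\big(h(\tfrac12+y_j)\big)=-m\big(h(\xi_j)\big),\qquad m_1\big(h(\tfrac12-y_j)\big)=0.$$
The same identities hold for $m_2$, with $w_{c(j)}$ and $\xi_j/4$ in place of $y_j$ and $\xi_j$. As $h(0)=h(1/2)=0$, it follows that $L(h(e_i))=0$ for every agent $i$. Hence $\Sigma_m$ determines $L$. By (2) and Lemma 1,
$$\text{a structure has covariance matrix }\Sigma_m\iff \mathbb Ef(e)=L(f)\text{ for all }f. \tag{4}$$

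Let $\ell_j(e)=u_j+\bar u_j-2\varphi_1$. This equals $\xi_j$ in regime 0 and vanishes in the other regimes. For a polynomial $f$ in $\xi$, define
$$\hat f(e)=f(\ell(e))-f(0)(1-2\varphi_0). \tag{5}$$
Then $\hat f$ equals $f(\xi)$ in regime 0 and vanishes in the other regimes, so $L(\hat f)=m(f)/M$. Thus $L$ determines $m$, and the map $m\mapsto\Sigma_m$ is injective.

**Part 2.** Consider a structure with covariance matrix $\Sigma_m$. By (4) we have $\mathbb E\,\Phi(e)=0$, so $e$ lies in the three regimes by Lemma 2. Therefore
$$\mathbb E\big[f(u)\,\mathbf 1_{\text{regime }0}\big]=\mathbb E\hat f(e)=m(f)/M .$$
Taking $f=1$ shows that regime 0 has probability $1/M$. Conditional on it, $u$ has the moments $m$, and by Lemma 2 it is a realization.

**Part 1.** For $\lambda\in[0,1/4]$, let $\rho_\lambda$ be the probability measure with mass $\frac{\lambda(1-\lambda)}{1-2\lambda}$ at $\frac12-\lambda$, mass $\frac{\lambda^2}{1-2\lambda}$ at $\lambda-\frac12$, and the remaining mass at $0$. The first two masses sum to $\frac{\lambda}{1-2\lambda}\le\frac12$. Direct calculation gives
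$$\int y\,d\rho_\lambda=\tfrac12h(\lambda),\qquad\int y^2\,d\rho_\lambda=\tfrac14h(\lambda). \tag{6}$$
If $g$ is antisymmetric then $g(1/2)=0$, and so
$$\begin{aligned}
\int(\tfrac12+y)\,g(\tfrac12+y)\,d\rho_\lambda&=g(\lambda)\,\frac{\lambda^3-\lambda(1-\lambda)^2}{1-2\lambda}=-\lambda g(\lambda),\\
\int(\tfrac12-y)\,g(\tfrac12-y)\,d\rho_\lambda&=g(\lambda)\,\frac{\lambda^2(1-\lambda)-(1-\lambda)\lambda^2}{1-2\lambda}=0 .
\end{aligned} \tag{7}$$

Draw a realization $\xi\in[0,1/4]^N$. Independently, choose one of the following $M$ options uniformly at random.

- Set $e=E_0(\xi)$.
- For one of the $N$ variables $j$: draw $y_j$ from $\rho_{\xi_j}$, set the other coordinates of $y$ to zero, and set $e=E_1(y)$.
- For one of the $J$ classes $c$: draw $w_c$ from $\rho_{\xi_j/4}$, where $j$ is the first member of $c$, set the other coordinates of $w$ to zero, and set $e=E_2(w)$.

Then $e\in[0,1]^n$, and its moments are given by $L$, by (6).

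Errors equal to $0$ or $1/2$ contribute nothing to (1). So the $\varphi_r$ are balanced, and (7) shows that $u_j$, $\bar u_j$ and $\bar v_c$ are balanced. It shows the same for $v_j$, because $\xi_j$ has the same distribution as the first variable of its class. By Lemma 1 and (4), $\Sigma_m$ is feasible. ∎

## Appendix B. Proofs of Theorems 1 and 2

*Proof of Proposition 2.* Take $\mu_z$ and $\gamma_s$ from Lemma 3. Write each factor of $A$ as $1+1-T_j$ and expand. This gives
$$A=\sum_{r=1}^R\varepsilon_rS_r,\qquad R=3^{k\Delta},$$
where $\varepsilon_r=\pm1$ and $S_r$ pushes a measure forward under multiplication by a rational $\sigma_r\in(0,1]$.

Choose a positive rational $B$ with $|\gamma_s(z)|\le B$ for all $s$ and all $z\in[0,1]^d$. Choose a rational $\theta>0$ with
$$\theta\big(R\,\|\mu_z\|+3B\Delta^k\big)\le1\quad\text{for all }z\in[0,1]^d, \tag{8}$$
where $\|\cdot\|$ is total variation. Put $p_s^+=\theta B$ and $p_s^-=\theta(B+\gamma_s(z))$.

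*The specification.* The *primary* variables are $X_1,\dots,X_R$, together with $Z_s^+$ and $Z_s^-$ for each $s$ in (3). Set $m_z(1)=1$, let $m_z$ vanish on every product of two distinct primary variables, and set
$$m_z(X_r^i)=\theta\int t^i\,d\mu_z(t),\qquad m_z\big((Z_s^\pm)^i\big)=p_s^\pm\beta_s^i,\qquad i=1,2.$$
The remaining variables are $\bar Z_s^\pm$ and $Y^\pm$. We extend $m_z$ to them by the substitutions
$$\bar Z_s^\pm=\beta_s-Z_s^\pm,\qquad Y^\pm=\sum_{r:\ \varepsilon_r=\pm1}\sigma_rX_r+\sum_sZ_s^\pm. \tag{9}$$
The classes are $\{X_1,\dots,X_R\}$, $\{Y^+,Y^-\}$, and singletons. The number of variables and the partition depend only on $d$.

Integrating $t^i$ against (3) gives
$$\Big(\sum_r\varepsilon_r\sigma_r^i\Big)\int t^i\,d\mu_z=\sum_s\gamma_s(z)\beta_s^i.$$
The factor in parentheses equals $\prod_j(2-\pi_j^{-i})^\Delta$, a non-zero rational. Hence $m_z$ is a rational affine function of $z$. The same identity shows that $m_z((Y^+)^i)=m_z((Y^-)^i)$ for $i=1,2$, so $m_z$ is a specification. It determines the numbers $\gamma_s(z)$, hence $\mu_z$, and hence $z$.

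*An identity.* Suppose that random variables in $[0,1]$ satisfy (9) and the following three conditions:

- almost surely, at most one primary variable is non-zero;
- the distribution of every $X_r$, restricted to $(0,1]$, is the same measure $\nu$;
- $Z_s^\pm$ equals $\beta_s$ with probability $p_s^\pm$, and is zero otherwise.

Then on $(0,1]$ we have
$$\operatorname{law}(Y^+)-\operatorname{law}(Y^-)=A\nu+\sum_s(p_s^+-p_s^-)\delta_{\beta_s}=A(\nu-\theta\mu_z).$$
Since $A$ is invertible,
$$Y^+\text{ and }Y^-\text{ are identically distributed}\iff\nu=\theta\mu_z. \tag{10}$$

*If $z\in K$, there is a realization.* In this case $\mu_z\ge0$ and $p_s^\pm\ge0$. By (8) we can assign disjoint events to the primary variables so that the three conditions hold with $\nu=\theta\mu_z$. Define the remaining variables by (9). All variables then lie in $[0,1/4]$ and have the moments $m_z$. By (10) they form a realization.

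*If there is a realization, then $z\in K$.* Take a realization in $[0,1]^N$. The equations (9) hold almost surely, since the squared difference of their two sides has mean zero. Products of distinct primary variables are non-negative and have mean zero, which gives the first condition. The second holds because the $X_r$ form a class.

The product $Z_s^\pm\bar Z_s^\pm$ is also non-negative with mean zero. So $Z_s^\pm\in\{0,\beta_s\}$, and its mean gives the third condition. Now (10) yields $\theta\mu_z=\nu\ge0$, and so $z\in K$. ∎

*Proof of Theorem 2.* Let $K$ be effectively closed. After a rational affine change of coordinates we may assume that $K\subset[0,1]^d$. By Propositions 1 and 2, the map $z\mapsto\Sigma_{m_z}$ is injective, rational and affine, and its value is feasible if and only if $z\in K$. The number of agents depends only on $d$.

Conversely, let $K$ be a rational section of any $\mathcal C_n$, given by $z\mapsto\Sigma(z)$. Let $K_Q$ be the set of $z$ such that $\Sigma(z)$ is within $2/q$ of $\mathcal C_n^q$, entrywise, for every $q\le Q$. By Lemma 4 these are computable rational polytopes. They are bounded because the map is injective, and they decrease to $K$ because $\mathcal C_n$ is closed.

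By compactness, an affine function is strictly positive on $K$ if and only if it is strictly positive on some $K_Q$. For each $Q$ this can be checked by linear programming. Hence the integer affine functions that are strictly positive on $K$ can be listed. ∎

*Proof of Theorem 1.* Let $\alpha^1,\alpha^2,\dots$ be a computable list of all integer affine functions on $\mathbb R^d$. For a finite or infinite binary sequence $b$, put
$$\tau_b=\sum_jb_j3^{-j},\qquad K_b=\big\{z\in[0,1]^d:\ \alpha^j(z)\ge0\text{ whenever }b_j=1\big\}.$$
By separation, every compact convex subset of $[0,1]^d$ equals $K_b$ for some infinite $b$. Define
$$U=\bigcup_{b\text{ infinite}}\{(\tau_b,\tau_b^2)\}\times K_b\subset\mathbb R^{d+2}.$$

For each $q$, let $U_q$ be the union, over the sequences $b$ of length $q$, of the rational polytopes
$$[\tau_b,\ \tau_b+3^{-q}]\times[\tau_b^2,\ (\tau_b+3^{-q})^2]\times K_b.$$
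Extending $b$ shrinks its polytope. By König's lemma, the compact sets $U_q$ therefore decrease to $U$. So $U$ is compact, and an affine function is strictly positive on its convex hull $\hat U$ if and only if it is strictly positive on some $U_q$. Thus $\hat U$ is effectively closed. By Theorem 2 it is a section of $\mathcal C_n$, with $n$ depending only on $d$.

Fix an infinite $b$. If $(\tau_b,\tau_b^2,z)$ is a convex combination of points of $U$, then the first coordinates of these points have mean $\tau_b$ and variance zero. Distinct infinite sequences have distinct values of $\tau$, so all the points lie in $\{(\tau_b,\tau_b^2)\}\times K_b$. Hence
$$(\tau_b,\tau_b^2,z)\in\hat U\iff z\in K_b,$$
and $K_b$ is a section of $\mathcal C_n$. Every compact convex subset of $\mathbb R^d$ can be moved into $[0,1]^d$ by an affine bijection, which completes the proof. ∎

## Appendix C. Proof of Theorem 3

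**Part 1.** Let $W$ be uniform on $[-1/4,1/4]$, and put
$$\xi_1=\max\{W,0\},\qquad\xi_2=\max\{-W,0\},\qquad\xi_3=|W|,\qquad\xi_4=\tfrac18+\tfrac12W.$$
The variables $\xi_1$ and $\xi_2$ are identically distributed, and $\xi_3$ and $\xi_4$ are both uniform on $[0,1/4]$. So the moments of $\xi$ form a rational specification $m$ with classes $\{1,2\}$ and $\{3,4\}$. Proposition 1, with $N=4$ and $J=2$, gives a feasible rational matrix $\Sigma_m$ for $17$ agents.

Every realization of $m$ in $[0,1]^4$ satisfies, almost surely,
$$\xi_1\xi_2=0,\qquad f_1:=\xi_3-\xi_1-\xi_2=0,\qquad f_2:=\xi_4-\tfrac18-\tfrac12(\xi_1-\xi_2)=0, \tag{11}$$
because $m$ vanishes on $\xi_1\xi_2$, $f_1^2$ and $f_2^2$.

We claim that (11), together with identical distributions within the classes, forces $\xi_3$ to be uniform on $[0,1/4]$. Since $\xi_1$ and $\xi_2$ are identically distributed and never both positive, their difference is symmetric and has absolute value $\xi_3$. Hence $\xi_3$, being distributed as $\xi_4$, is distributed as $\frac18+\frac12\epsilon\xi_3$, where $\epsilon$ is an independent fair sign. Iterating, $\xi_3$ is distributed as
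$$\frac18\Big(1+\sum_{j\ge1}2^{-j}\epsilon_1\cdots\epsilon_j\Big)$$
for independent fair signs $\epsilon_j$. The products $\epsilon_1\cdots\epsilon_j$ are again independent fair signs, which proves the claim.

By Proposition 1, in every structure with covariance matrix $\Sigma_m$ the error $u_3$ is uniform on $[0,1/4]$ conditional on an event of probability $1/7$. Such a structure is not discrete.

**Part 2.** Add an eighteenth agent, with error $e_{18}$. Using the notation of (5), define
$$\Psi(e)=\Phi(e)+u_1v_2+\hat f_1(e)^2+\hat f_2(e)^2+\Big(e_{18}-\tfrac17-\tfrac{10}7\varphi_0\Big)^2 .$$
Since $\hat f_1$ and $\hat f_2$ are affine, $\Psi$ is quadratic. It is non-negative on $[0,1]^{18}$. By Lemma 1 and (2), $\mathbb E\Psi(e)$ is a rational affine function of the covariance matrix. So there is a rational quadratic polynomial $V$ with $\mathbb EV(x)=-\mathbb E\Psi(e)\le0$ in every information structure.

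On the three regimes, the last term of $\Psi$ vanishes exactly when $e_{18}$ equals $6/7$ in regime 0 and $1/7$ otherwise. If $P$ is the probability of regime 0, such an error is balanced if and only if $\frac67P=\frac17(1-P)$, that is, $P=1/7$. We can therefore add it to the error vector constructed in Part 1. This gives $\Psi=0$ almost surely, so the value of the problem is zero.

Consequently, in every optimal structure all terms of $\Psi$ vanish almost surely. By Lemma 2 the errors lie in the three regimes, and by the previous paragraph regime 0 has probability $1/7$. Conditional on this regime, $(u_1,\dots,u_4)$ satisfies (11), and by Lemma 2 it has identical distributions within the classes. By the claim in Part 1, $u_3$ is conditionally uniform, and so the structure is not discrete. ∎
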